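# Gated Layers Have No Suboptimal Basins at About Two Weights per Generic Data Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the squared-error landscape of a gated layer with a linear skip,
$$f_\theta(x)=u^Tx+\sum_{j=1}^m (v_j^Tx)\,\sigma(w_j^Tx),$$
with all weights trained on $D>M$ points in $\mathbb R^M$. The gate $\sigma$ is real analytic and not a polynomial, and $\sigma'$ has at most one zero, which is not at the origin. This covers the bias-free GLU, SwiGLU and GEGLU layers.

Suppose $m(M-4\sqrt M)\ge D-M$. We prove two statements for almost every set of inputs and all labels simultaneously. If $D\le M(M+1)/2$, then every critical point has zero error or is a strict saddle. For any $D$, every basin contains a point of zero error. When $M$ and $D/M$ are large, this takes $(2+o(1))D$ weights, whereas the classical landscape theorems take a layer of about $D$ neurons.

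The threshold is asymptotically sharp. For the sigmoid gate with $M\ge3$, $m\ge2$ and $m(M+1)\le D-M$, an open set of inputs and labels has a strict suboptimal local minimum.

For gates whose slope is bounded away from zero and whose first three derivatives are bounded, we also give a quantitative version. On Gaussian inputs with $D$ at most a small constant times $M^2$, and with $O(D/M)$ units, a local descent method with high probability reaches error $\epsilon$ in polynomially many steps from every initialization.

## 1 Introduction

Fitting $D$ labels takes about $D$ weights. The standard proofs that training has nowhere to get stuck take about $D$ *neurons*, which is $M$ times more. We close this gap for gated layers.

Edmonds [2026] isolates the difficulty. He considers networks $f_3(\mathbf W f_1(\mathbf a))$ with a trained layer $\mathbf W\in\mathbb R^{M'\times M}$. If the representations $x_d=f_1(\mathbf a_d)$ are linearly independent and $f_3$ is sensitive to its input, then every critical point has zero error. Independence forces $M\ge D$. In the range $M<D\le MM'$, the Jacobian can lose rank, and he gives an example where gradient descent converges to a suboptimal local minimum at such a point. He also proposes the rank deficit $\hat k=D-\operatorname{Rank}(X)$ as a measure of how hard training is.

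We show that for gated layers the rank deficit has a precise price: about $\hat k/M$ units. Beyond that width the Jacobian can still lose rank, but on generic data this no longer creates basins.

**Previous Methods:** Landscape guarantees come in three main kinds.

- Global results for general activations use a layer of about $D$ neurons.
- Global results for the quadratic activation use on the order of $\min(M,\sqrt D)$ neurons.
- Results with about $D/M$ neurons cover part of weight space, such as a neighborhood of the initialization.

**The New Method:**

- **A Rank Budget:** A gated layer is linear in half of its weights. At a local minimum, this forces the ranks of $m$ symmetric matrices $S_j$, one per unit, to sum to less than $\hat k$, unless the error is zero.
- **Sensitivity:** The matrix $S_j$ is a combination of the matrices $x_dx_d^T$. For a sensitive gate, more than $M$ of its coefficients are nonzero.
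- **Second-Order Data Independence:** The vectors $x_d$ are dependent. However, on generic data such combinations have nearly full rank on average, for *every* choice of distinct nonzero gate weights. So a typical unit uses nearly $M$ of the budget.

For a sense of scale, take generic data with the dimensions of CIFAR-10 ($M=3072$, $D=50{,}000$) and one output. With 17 units, every local minimum has zero error. With 15 sigmoid units, this fails on an open set of inputs and labels.

## 2 Paper Organization

- **Introduction:** Notation; Table of Results; Architecture; Related Work (S3–6)
- **Part I (The Landscape):** The rank budget (S7); One unit at a time (S8); Many units at once (S9); The main proof (S10)
- **Part II (Convergence):** An engineering bound (S11); Descent (S12); Gaussian data (S13)
- **Part III (Sharpness):** Traps below the threshold (S14)
- **Part IV (Conclusions):** S15–17

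## 3 Notation

| Entity | Symbol |
|---|---|
| Data representations | $X=[x_1,\dots,x_D]\in\mathbb R^{M\times D}$, with $D>M$ throughout |
| Rank deficit | $\hat k=D-\operatorname{Rank}(X)$, which is $D-M$ in general position |
| Numbers of units and of block outputs | $m$ and $q$ |
| Trained weights and total error | $\theta$ and $\mathcal E(\theta)$ |
| Error signal of point $d$ | $e_d\in\mathbb R^q$ |
| Curvature matrix of unit $j$ | $S_j$, defined in (1) |
| Its corank | $\kappa_j=M-\operatorname{Rank}(S_j)$ |
| Quadratic independence | $\rho(X)=\min\operatorname{Rank}\big(\sum_dc_dx_dx_d^T\big)$ over $c$ with more than $M$ nonzero entries |
| $r$-th largest singular value | $\operatorname{sv}_r$ |

"Almost every" refers to Lebesgue measure. Matrix norms are operator norms.

## 4 Table of Results

| Data | Gate | Units | Result |
|---|---|---|---|
| Almost every, $D\le\frac{M(M+1)}2$ | Sensitive, analytic, non-polynomial | $m(M-4\sqrt M)\ge\hat k$ | No traps (Thm 1.1) |
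| Almost every, any $D$ | Same | Same | No basin of positive error (Thm 1.2) |
| General position | Sensitive | $(m-q+1)\rho(X)\ge q\hat k$ | Zero error under a deep sensitive head (Thm 2) |
| Gaussian, $D\le16r^2$, $r=\lfloor M/32\rfloor$ | Steep | $mr>D$ | Polynomial-time descent from any start, whp (Thm 3) |
| An open set, $M\ge 3$ | Sigmoid | $m\ge2$, $m(M+1)\le\hat k$ | Strict suboptimal minima (Thm 4.1) |

## 5 The Model/Architecture

**Gated Block:** Fix output vectors $a_1,\dots,a_m\in\mathbb R^q$ and $C^2$ losses $\ell_d:\mathbb R^q\to\mathbb R$. The weights $\theta=(U,v_1,\dots,v_m,w_1,\dots,w_m)$ define
$$h_\theta(x)=Ux+\sum_ja_j\,(v_j^Tx)\,\sigma(w_j^Tx),\qquad \mathcal E(\theta)=\sum_d\ell_d(h_\theta(x_d)).$$
Put $e_d=\nabla\ell_d(h_\theta(x_d))$. This is a network of Edmonds's form, in which $\mathbf W$ stacks $U$, the $v_j^T$ and the $w_j^T$, so that $M'=2m+q$.

**Scalar Model:** Here $q=1$, $a_j=1$, $U=u^T$ and $\ell_d(h)=\frac12(h-y_d)^2$. Then $e_d=f_\theta(x_d)-y_d$. Every theorem except Theorem 2 concerns this model.

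**Requirements:**

- A gate is **sensitive** if it is $C^2$, $\sigma'(0)\neq0$, and $\sigma'$ has at most one real zero. Sigmoid, tanh and softplus have no such zero. Swish and GELU have one.
- A gate is **steep** if it is real analytic, $\alpha\le\sigma'\le1$ for some $\alpha>0$, and $|\sigma(0)|,|\sigma''|,|\sigma'''|\le1$. An example is $\alpha z+(1-\alpha)\log(1+e^z)$.
- $X$ is in **general position** if any $M$ columns are linearly independent and no $M+1$ columns lie on an affine hyperplane. Almost every $X$ is.

**Landscape Terms:**

- A point is **second-order critical** if $\nabla\mathcal E=0$ and $\nabla^2\mathcal E\succeq0$. Every local minimum is second-order critical. All other critical points are **strict saddles**.
- A **trap** is a second-order critical point with some $e_d\ne0$.
- A **basin** is a nonempty compact set $\mathcal B$ with an open neighborhood $\mathcal N$ such that $\mathcal E>\max_{\mathcal B}\mathcal E$ on $\mathcal N\setminus\mathcal B$. A strict local minimum is a one-point basin.

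**Derivatives:** Write $e_{jd}=a_j^Te_d$ and
$$S_j=\sum_d e_{jd}\,\sigma'(w_j^Tx_d)\,x_dx_d^T.\tag1$$
Then
$$\nabla_U\mathcal E=\sum_de_dx_d^T,\qquad\nabla_{v_j}\mathcal E=\sum_de_{jd}\,\sigma(w_j^Tx_d)\,x_d,\qquad\nabla_{w_j}\mathcal E=S_jv_j.\tag2$$
In the scalar model, let $J$ be the Jacobian of the $D$ outputs, and let $H_j=\sum_de_d(v_j^Tx_d)\sigma''(w_j^Tx_d)x_dx_d^T$. Then
$$\delta^T\nabla^2\mathcal E\,\delta=\|J\delta\|^2+\sum_j\big(2\,\delta v_j^TS_j\,\delta w_j+\delta w_j^TH_j\,\delta w_j\big).\tag3$$

## 6 Related Work

**Wide Networks:** Given a layer of about $D$ neurons, Nguyen and Hein [2017] prove that suitably nondegenerate critical points are optimal. At the same width, Venturi et al. [2019] exclude spurious valleys, and Li et al. [2022] exclude suboptimal basins. For ungated networks, suboptimal local minima can persist at any width [Ding et al., 2022; Zimmermann et al., 2026]. The last paper also studies skip connections as a remedy for planar features.

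*Our Contribution:* For gated layers on generic data, about $D/M$ units exclude suboptimal basins. When $D\le M(M+1)/2$, they exclude all suboptimal local minima.

**Quadratic Activations:** Soltanolkotabi et al. [2019] obtain a benign landscape with $2M$ quadratic neurons. Du and Lee [2018] need about $\sqrt{2D}$, using a randomly perturbed regularizer. These are the closest global results. They use $O(D)$ weights only when $D$ is of order $M^2$ or more, and a quadratic network cannot fit more than $M(M+1)/2$ arbitrary labels.

**Few Weights:** With $O(D)$ weights, interpolating networks exist for generic data [Madden and Thrampoulidis, 2024]. With extra logarithmic factors, the Jacobian is well conditioned at initialization [Montanari and Zhong, 2022; Bombari et al., 2022]. Zhang et al. [2021] find a benign constrained region at width $2D/M$. For piecewise-linear activations, Soudry and Carmon [2016] treat differentiable local minima under dropout-like noise, and Karhadkar et al. [2024] treat most activation regions.

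*Our Contribution:* Theorem 1 covers all of weight space for the unmodified loss. We know of no earlier theorem that does so for a non-polynomial network with $O(D)$ weights.

**Minima Moved to Infinity:** One added neuron and a regularizer can eliminate bad local minima [Liang et al., 2018]. This may only move them to infinity [Sohl-Dickstein and Kawaguchi, 2019]. Theorem 3 shows that, for steep gates, our result does give an efficient algorithm.

**Gating:** Gated linear units are due to Dauphin et al. [2017], and the swish and GELU variants to Shazeer [2020]. Fiat et al. [2019] analyze frozen random gates, for which training is convex. Our gates are trained.

**Borrowed Ideas:** Perturbing a local minimum without changing its outputs is a known device [Kawaguchi et al., 2019], and so is sliding along the plateau of a duplicated unit [Fukumizu and Amari, 2000]. Boumal et al. [2016] and Du and Lee [2018] count the codimension of low-rank symmetric matrices. Lemma 5 is in the spirit of Sontag [2002].

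# Part I: The Landscape Has No Suboptimal Basins

Section 7 bounds $\sum_j\operatorname{Rank}(S_j)$ from above at a trap. Sections 8 and 9 bound the ranks from below. Section 10 compares the two.

**Theorem 1 (Generic Data).** *Suppose:*

- ***Gate:*** *$\sigma$ is sensitive, real analytic, and not a polynomial.*
- ***Size:*** *$m(M-4\sqrt M)\ge D-M$.*

*Then for almost every $X$, the scalar model satisfies the following for every $y\in\mathbb R^D$.*

1. ***No Traps*** *($D\le M(M+1)/2$): Every critical point has zero error or is a strict saddle.*
2. ***No Suboptimal Basins*** *(any $D$): Every trap is joined to a non-critical point by a path of constant error. Every basin contains a point of zero error.*

**Theorem 2 (Given Data, Deep Heads).** *Suppose $\sigma$ is sensitive, $X$ is in general position, $m\ge q$, and any $q$ of the $a_j$ are linearly independent.*

1. *If $(m-q+1)\,\rho(X)\ge q\hat k$, then there are no traps, for any $C^2$ losses.*
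2. *Always $\rho(X)\ge M-\hat k$. For almost every $X$, $\rho(X)>M-\sqrt{2D}$.*

For convex losses, Theorem 2 makes every second-order critical point a global minimum. For a $C^2$ head $g:\mathbb R^q\to\mathbb R$ of any depth, take $\ell_d=\frac12(g-y_d)^2$. Then a second-order critical point fits every data point at which $\nabla g\neq0$. If the other layers are trained too, this still applies at each point where the hypotheses hold.

## 7 The Rank Budget

**Lemma 1.** *Let $\theta$ be a trap.*

1. *If a change $(\delta U,\delta v)$ of the linear weights leaves every $h_\theta(x_d)$ unchanged, then $S_j\,\delta v_j=0$ for all $j$.*
2. *$\sum_j\operatorname{Rank}(S_j)<q\hat k$.*

*Proof.*

**Step 1: Flat directions lie in the kernel of the Hessian.** Let $\delta=(\delta U,\delta v,0)$ be such a change. Along the line $\theta+t\delta$ the outputs are constant, and hence so are $\mathcal E$, the $e_d$ and the $S_j$. Thus $\delta^T\nabla^2\mathcal E\,\delta=0$. The Hessian is positive semidefinite, so $\nabla^2\mathcal E\,\delta=0$.

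By (2), the $w_j$-block of the gradient along the line is $S_j(v_j+t\,\delta v_j)$. Its derivative $S_j\,\delta v_j$ is the $w_j$-block of $\nabla^2\mathcal E\,\delta$. This proves item 1.

**Step 2: Count dimensions.** With the $w_j$ fixed, let $L:(U,v)\mapsto(h_\theta(x_d))_d\in\mathbb R^{qD}$, which is linear. Criticality says that the nonzero vector $(e_d)_d$ is orthogonal to the range of $L$. So $\operatorname{Rank}(L)<qD$.

The linear map $(U,v)\mapsto(S_jv_j)_j$ has rank $\sum_j\operatorname{Rank}(S_j)$. It vanishes on $\ker L$, and also on the subspace $\{v=0\}$. The image of that subspace under $L$ has dimension $q\operatorname{Rank}(X)$. So the sum of the two subspaces has codimension $\operatorname{Rank}(L)-q\operatorname{Rank}(X)<q\hat k$. ∎

## 8 One Unit at a Time

This section proves Theorem 2. Let $c_{jd}=e_{jd}\,\sigma'(w_j^Tx_d)$ be the coefficients of $S_j$.

**Lemma 2 (Sensitivity).** *Let $\sigma$ be sensitive, $X$ in general position, and $\theta$ critical. If $e_{jd}\ne0$ for some $d$, then more than $M$ of the coefficients $c_{jd}$ of unit $j$ are nonzero.*

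*Proof.* Suppose at most $M$ are nonzero. By (2),
$$\sum_de_{jd}\,x_d=0\qquad\text{and}\qquad\sum_de_{jd}\,\sigma(w_j^Tx_d)\,x_d=0.$$
It suffices to show that at most $M$ of the $e_{jd}$ are nonzero, since the first equation then forces all of them to vanish. This is immediate if $\sigma'$ has no zero.

Otherwise let $z_0\ne0$ be its zero. Combining the two equations gives
$$\sum_de_{jd}\big(\sigma(w_j^Tx_d)-\sigma(z_0)\big)x_d=0.$$
By Rolle's theorem, $\sigma(z)\neq\sigma(z_0)$ for $z\ne z_0$. So the $d$-th coefficient here is nonzero exactly when $c_{jd}$ is. Any $M$ columns are independent, so all these coefficients vanish. Hence every $d$ with $e_{jd}\neq0$ satisfies $w_j^Tx_d=z_0$. Since $z_0\neq0$, at most $M$ points do. ∎

We use three standard facts. Symmetric $M\times M$ matrices of corank exactly $\kappa$ form a submanifold of codimension $\kappa(\kappa+1)/2$ among symmetric matrices. Preimages under submersions preserve codimension. A smooth image of a manifold of dimension less than $n$ is null in $\mathbb R^n$.

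**Lemma 3 (One Matrix).** *For almost every $X$, the following holds. If $c$ has $s>M$ nonzero entries, then the corank $\kappa$ of $\sum_dc_dx_dx_d^T$ satisfies $\kappa(\kappa+1)/2<s$.*

*Proof.* Fix $\kappa$ and the support of $c$, and discard the other columns. Consider pairs $(X,c)$ in which $X\in\mathbb R^{M\times s}$ has rank $M$ and $c$ is a unit vector with no zero entry.

The map $(X,c)\mapsto\sum_dc_dx_dx_d^T$ is a submersion. Indeed, if a symmetric $A$ is orthogonal to all its derivatives in $X$, then $2c_dAx_d=0$ for every $d$, so $A=0$.

The pairs of corank $\kappa$ therefore form a manifold of dimension $Ms+s-1-\kappa(\kappa+1)/2$. If $\kappa(\kappa+1)/2\ge s$, its projection to $X$ is null. There are finitely many supports and coranks. ∎

*Proof of Theorem 2.* At a trap, some $e_d$ is nonzero, and it is orthogonal to at most $q-1$ of the $a_j$. By Lemma 2, each of the remaining units has $\operatorname{Rank}(S_j)\ge\rho(X)$. Lemma 1 then gives $(m-q+1)\rho(X)<q\hat k$. This proves item 1.

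If $c$ has $s>M$ nonzero entries, Sylvester's rank inequality gives rank at least $2M-s\ge M-\hat k$. The bound for almost every $X$ follows from Lemma 3. ∎

## 9 Many Units at Once

Lemma 3 says nothing once $D$ is much larger than $M^2/2$, because a single $S_j$ can then vanish. We now show that one error vector cannot make many of them degenerate together. In this section $\sigma$ is real analytic and not a polynomial.

**Claim 1.** *If $\mu_1,\dots,\mu_k$ have distinct nonzero absolute values, then the $2k$ functions $\sigma'(\mu_jt)$ and $t\,\sigma''(\mu_jt)$ of $t$ are linearly independent.*

*Proof.* Infinitely many Taylor coefficients of $\sigma'$ at $0$ are nonzero. A relation with coefficients $\beta_j,\beta_j'$ therefore gives $\sum_j(\beta_j+n\beta_j'/\mu_j)\mu_j^n=0$ for infinitely many $n$. Among the $j$ with $(\beta_j,\beta'_j)\ne0$, the one with the largest $|\mu_j|$ dominates as $n\to\infty$. So there is no such $j$. ∎

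Call $W=(w_1,\dots,w_k)$ **separated** if every $w_j\ne0$ and $w_i\ne\pm w_j$ for $i\ne j$. For symmetric matrices $A=(A_1,\dots,A_k)$, put
$$\varphi_A(x)=\sum_j\sigma'(w_j^Tx)\;x^TA_jx .$$
A tuple of points is **determining** for $W$ if $\nabla\varphi_A$ vanishes at all of them only when $A=0$. This says that a certain linear map is injective. So it fails exactly where a Gram determinant vanishes, and that determinant is analytic in $W$ and the points.

**Lemma 4 (Fixed Gates).** *For each separated $W$, the non-determining tuples of $2kM$ points form a set with empty interior.*

*Proof.* By analyticity, one determining tuple suffices. Choose a basis of $\mathbb R^M$ such that, for each basis vector $p$, the numbers $\mu_j=w_j^Tp$ have distinct nonzero absolute values. On the line through $p$,
$$\nabla\varphi_A(tp)=t\sum_j\Big(2\sigma'(\mu_jt)\,A_jp+t\,\sigma''(\mu_jt)\,(p^TA_jp)\,w_j\Big).$$
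By Claim 1, there are $2k$ nonzero values of $t$ at which the evaluation matrix of the $2k$ scalar functions is invertible. If $\nabla\varphi_A$ vanishes at those points, then $A_jp=0$ for all $j$. Doing this for each basis vector gives $A=0$. ∎

Training chooses the gates after seeing the data, so we need the quantifiers in the other order.

**Lemma 5 (All Gates).** *For almost every $X$, every $k$, and every separated $W=(w_1,\dots,w_k)$, any $s\ge3kM$ columns of $X$ are determining for $W$.*

*Proof.* Fix $k$ and the $s$ columns, and discard the others. Suppose the set of $X\in\mathbb R^{M\times s}$ that fail for some $W$ is not null.

**Step 1: Choose the bad gates smoothly.** The failing pairs $(W,X)$ are the zero set of an analytic function on an open set. They therefore form a countable union of smooth submanifolds [Bierstone and Milman, 1988]. One of these has a non-null projection to $X$. By Sard's theorem, that projection is a submersion at some point. So on some open set there is a smooth map $X\mapsto W(X)$ such that $X$ is not determining for $W(X)$.

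**Step 2: Freeze the gates.** Shrink the open set so that this map has constant rank, which is at most $kM$. A level set $\{W(X)=W_0\}$ is then locally a graph over all but at most $kM$ of the entries of $X$. Those entries lie in at most $kM$ columns.

So $2kM$ of the other columns range over an open set as $X$ moves in the level set. They are never determining for $W_0$, since they are part of a non-determining tuple. This contradicts Lemma 4. ∎

**Lemma 6 (Many Matrices).** *For almost every $X$, the following holds. Let $(w_1,\dots,w_k)$ be separated, and let $e\in\mathbb R^D$ have $s\ge3kM$ nonzero entries. Then the coranks of the matrices $S_j=\sum_de_d\,\sigma'(w_j^Tx_d)x_dx_d^T$ satisfy*
$$\sum_{j=1}^k\frac{\kappa_j(\kappa_j+1)}2<s+kM.$$

*Proof.* Fix $k$, the coranks and the support of $e$, and discard the other columns. Consider triples $(X,W,e)$ with $W$ separated, $X$ determining for $W$, and $e$ a unit vector with no zero entry. They form a manifold of dimension $Ms+kM+s-1$.

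On it, the map to $(S_1,\dots,S_k)$ is a submersion. Indeed, $\sum_j\langle A_j,S_j\rangle=\sum_de_d\varphi_A(x_d)$, and its gradient in $x_d$ is $e_d\nabla\varphi_A(x_d)$. These gradients all vanish only if $A=0$.

So the triples with the given coranks have codimension $\sum_j\kappa_j(\kappa_j+1)/2$. If this is at least $s+kM$, they have dimension less than $Ms$ and project to a null set of $X$. By Lemma 5, the requirement that $X$ be determining excludes only another null set. There are finitely many cases. ∎

## 10 Proof of Theorem 1

Take $X$ in general position and satisfying Lemmas 3 and 6. These conditions do not involve $y$. Let $\theta$ be a trap whose error vector $e$ has $s$ nonzero entries. Call unit $j$ **redundant** if $w_j=0$, or if $w_j=w_i$ for some $i\neq j$.

**Step 1: The coranks are large.** By Lemma 1, $\sum_j(M-\kappa_j)<\hat k\le m(M-4\sqrt M)$. So the average corank exceeds $4\sqrt M$.

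**Step 2: The error is spread out.** By Lemma 2, each $S_j$ has more than $M$ nonzero coefficients, and it has at most $s$. Apply Lemma 3 to a unit with $\kappa_j>4\sqrt M$. This gives $s>8M$.

Put $k=\lfloor s/(3M)\rfloor\ge2$. Then $3kM\le s<6kM$. Since $D\ge3M$, we also have
$$2k\le\frac{2D}{3M}\le\frac{D-M}M<m.$$

**Step 3: Some unit is redundant.** Suppose not. List the units by decreasing corank. Go down the list, skipping any unit whose gate vector is the negative of one already chosen, until $k$ units are chosen. Their gates are separated.

The $i$-th chosen unit is among the first $2i-1$ on the list. So the average corank of the chosen units is at least that of the first $2k$ units, and hence exceeds $4\sqrt M$. By convexity, the chosen units satisfy
$$\sum\frac{\kappa_j^2}2>8kM>s+kM.$$
This contradicts Lemma 6.

**Step 4: Item 1.** Let unit $j$ be redundant. Any change of $v_j$ can be cancelled by a change of $u$ (if $w_j=0$) or of $v_i$ (if $w_j=w_i$). So $S_j=0$ by Lemma 1.1. Lemmas 2 and 3, with $\kappa=M$, now give $M(M+1)/2<D$. Hence there is no trap when $D\le M(M+1)/2$.

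**Step 5: Leaving a trap.** Use the same cancellation to slide $v_j$ to $0$ without changing any output. After that, $w_j$ can move freely without changing any output.

Choose $p$ so that the numbers $\mu_d=p^Tx_d$ have distinct nonzero absolute values. At $w_j=tp$, the gradient in $v_j$ is $\sum_de_d\,\sigma(\mu_dt)\,x_d$. If this vanished for all $t$, then differentiating and applying Claim 1 would give $e=0$. So we reach a non-critical point at constant error.

**Step 6: Basins.** Let $\theta$ minimize $\mathcal E$ on a basin $\mathcal B$. Then it minimizes $\mathcal E$ on the open set $\mathcal N$. If its error is positive, it is a trap. The path of Step 5 cannot enter $\mathcal N\setminus\mathcal B$, so it stays in $\mathcal B$. Its endpoint is then a non-critical minimizer of $\mathcal E$ on $\mathcal N$, which is impossible. ∎

# Part II: Convergence

Part I restricts where descent can stop. It leaves open whether the weights can drift to infinity while the gates saturate. For steep gates we control this with weight decay.

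For an integer $1\le r\le M$, define
$$\gamma=\min_{\|e\|=1,\ g\in[\alpha,1]^D}\ \max\Big(\|Xe\|,\ \operatorname{sv}_r\Big(\sum_dg_de_dx_dx_d^T\Big)\Big),\qquad B=\Big(\sum_d\|x_d\|^6\Big)^{1/2}.$$
If $X$ is in general position and $r\le\rho(X)$, then $\gamma>0$. Indeed, the minimum is attained, and a unit vector with $Xe=0$ has more than $M$ nonzero entries.

**Theorem 3 (Convergence).**

1. ***Limits Have Zero Error:*** *Assume the hypotheses of Theorem 1.1. For all but finitely many step sizes and almost every initialization, if gradient descent on $\mathcal E$ converges, then its limit has zero error.*

*For the remaining items, let $\sigma$ be steep and $mr>D$. In items 2–4 assume $\gamma>0$.*

2. ***Engineering Bound:*** *At every $\theta$ with $e\neq0$,*
$$\|\nabla\mathcal E\|\ge\gamma\|e\|\qquad\text{or}\qquad\lambda_{\min}(\nabla^2\mathcal E)\le-\frac{\gamma^2\|e\|}{2(B\|\theta\|+\gamma)}.$$
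3. ***Weight Decay:*** *Fix $\lambda\in(0,1]$ and a bounded set of initializations. For every small enough step size and almost every $\theta_0$ in that set, gradient descent on $F=\mathcal E+\frac\lambda2\|\theta\|^2$ converges to a point with*
$$\mathcal E\le16(B+\gamma)^2\gamma^{-4}F_0\,\lambda,\qquad\text{where }F_0=1+\mathcal E(\theta_0)+\tfrac12\|\theta_0\|^2.\tag4$$
4. ***Every Initialization:*** *From any $\theta_0$, gradient steps and negative-curvature steps on $F$, for a suitable $\lambda$, reach $\mathcal E\le\epsilon$. The number of steps is polynomial in $m$, $D$, $\|X\|$, $\|y\|$, $\|\theta_0\|$, $1/\gamma$ and $1/\epsilon$.*
5. ***Gaussian Data:*** *Let $X$ have independent $N(0,1)$ entries, $r=\lfloor M/32\rfloor$ and $D\le16r^2$. Then $\gamma\ge\alpha^2D^{-24}$ and $\|X\|\le D$ with probability at least $1-2^{-8r}$.*

## 11 Engineering Bound

This section proves Theorem 3.2. Put $\tau=\gamma\|e\|$. If $\|Xe\|\ge\tau$, we are done, because $\nabla_u\mathcal E=Xe$. Otherwise $\operatorname{sv}_r(S_j)\ge\tau$ for every $j$.

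**Step 1: Build many candidate directions.** Let $N_j$ be spanned by $r$ orthogonal eigenvectors of $S_j$ whose eigenvalues have absolute value at least $\tau$. Put $t=B\|\theta\|\|e\|+\tau$, so that $\|H_j\|\le t$. For $\delta w_j\in N_j$, set $\delta u=0$ and $\delta v_j=-t\,S_j^{-1}\delta w_j$, with the inverse taken on $N_j$.

**Step 2: Choose one in the kernel of $J$.** These directions form a space of dimension $mr>D$. So some nonzero $\delta$ among them has $J\delta=0$. By (3), $\delta^T\nabla^2\mathcal E\,\delta\le-t\|\delta w\|^2$. Also $\|\delta\|^2\le2(t/\tau)^2\|\delta w\|^2$. Hence $\lambda_{\min}(\nabla^2\mathcal E)\le-\tau^2/(2t)$, which is the claim. ∎

## 12 Descent

This section proves items 1, 3 and 4 of Theorem 3. The next lemma combines the saddle-avoidance argument of Lee et al. [2019] with an analyticity argument like that of Edmonds [2026].

**Lemma 7.** *Let $F$ be real analytic, and let $I-\eta\nabla^2F$ be invertible somewhere. Then the initializations from which $G(\theta)=\theta-\eta\nabla F(\theta)$ converges to a strict saddle form a null set.*

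*Proof.* At a strict saddle, split the space into eigenspaces of $I-\eta\nabla^2F$. Let $E_+\ne0$ collect the eigenvalues of absolute value above $1$, say at least $1+4\beta$, and let $E_0$ collect the rest. Take a closed ball around the saddle on which $G$ differs from its linearization by a $\beta$-Lipschitz map.

Suppose two points in the ball differ by $\Delta\neq0$ with $\|\Delta_+\|\ge\|\Delta_0\|$. After one step, the $E_+$ component has norm at least $(1+2\beta)\|\Delta_+\|$, and the $E_0$ component has norm at most that. So the inequality persists and the difference grows geometrically.

Hence each translate of $E_+$ contains at most one point whose orbit stays in the ball. These points form a closed set, which is null by Fubini's theorem. The interiors of countably many such balls cover all strict saddles. Finally, the Jacobian determinant of $G$ is analytic and not identically zero, so preimages of null sets under $G$ are null. ∎

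**Item 1.** The matrix $I-\eta\nabla^2\mathcal E(0)$ is invertible for all but finitely many $\eta$. A limit of gradient descent is critical. Now apply Lemma 7 and Theorem 1.1.

**A stopping rule.** Suppose $F(\theta)\le F_0$, $\|\nabla F\|\le\lambda$ and $\nabla^2F\succeq-\lambda I$. Then both $\lambda$ and $\lambda\|\theta\|$ are at most $\sqrt{2F_0\lambda}$. Also $\|\nabla\mathcal E\|\le\lambda+\lambda\|\theta\|$ and $\nabla^2\mathcal E\succeq-2\lambda I$. Either case of item 2 gives $\|e\|\le4(B+\gamma)\gamma^{-2}\sqrt{2F_0\lambda}$, which is (4).

**Item 3.** The sublevel sets of $F$ are compact. So for a small step size $\eta$, each step lowers $F$ by at least $\frac\eta2\|\nabla F\|^2$, and the iterates stay bounded. For an analytic function, such a bounded sequence converges to a critical point [Absil et al., 2005]. By Lemma 7, the limit is almost always second-order critical for $F$. The stopping rule then applies.

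**Item 4.** Choose $\lambda\le1$ as large as possible so that (4) is at most $\epsilon$. Let $L\ge1$ bound the second and third derivatives of $F$ on the ball of radius $1+\sqrt{2F_0/\lambda}$. For a steep gate, $L$ is polynomial in the listed quantities. Take steps of length $\lambda/L$ as follows.

- If $\|\nabla F\|>\lambda$, step against the gradient. This lowers $F$ by at least $\lambda^2/(2L)$.
- Otherwise, if $\nabla^2F$ has an eigenvalue below $-\lambda$, step along its eigenvector, with the sign that is not uphill. This lowers $F$ by at least $\lambda^3/(3L^2)$.

The stopping rule applies after at most $3L^2F_0/\lambda^3$ steps. ∎

## 13 Gaussian Data

This section proves Theorem 3.5. Put $n=8r$ and $\tau=D^{-4}$. The hypotheses give $4n\le M$ and $96<D\le n^2/4$. The event $\|X\|\le D$ fails with probability at most $e^{-D}$, and all the bad events below are intersected with it. Let $X_1$ and $X_2$ be two disjoint blocks of $n$ rows of $X$.

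We use the fact that a subset of the unit ball of a $k$-dimensional normed space has an $\varepsilon$-net of size at most $(1+2/\varepsilon)^k$.

**Step 1: Two linear estimates.**

- (a) Every unit vector $e$ with at most $2n$ nonzero entries has $\|Xe\|\ge\tau$.
- (b) For every unit $\xi\in\mathbb R^n$, any $2n$ entries of $X_2^T\xi$ have Euclidean norm at least $\tau$.

Use nets of mesh $\tau/D$. A standard Gaussian lies in $[-2\tau,2\tau]$ with probability at most $2\tau$. So (a) fails with probability at most $D^{2n}(3D/\tau)^{2n}(2\tau)^{4n}$, and (b) with probability at most $D^{2n}(3D/\tau)^n(2\tau)^{2n}$. Both bounds are at most $8^{-n}$.

**Step 2: Near-kernel vectors are spread out.** Let $e$ be a unit vector with $\|Xe\|<\tau/4$. Then at least $2n$ of its entries have size at least $\tau/(4D^2)$. Otherwise $e$ would be within $\tau/(4D)$ of a vector with at most $2n$ nonzero entries, and (a) would give $\|Xe\|\ge\tau/2-\tau/4$.

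So $c=(g_de_d)_d$ lies in the set $\mathcal C$ of vectors in the unit ball having at least $2n$ entries of size at least $\beta=\alpha\tau/(4D^2)$.

**Step 3: Decouple.** The matrix $N(c)=X_1\operatorname{diag}(c)X_2^T$ is a submatrix of $\sum_dc_dx_dx_d^T$, so it suffices to bound $\operatorname{sv}_r(N(c))$ from below. Condition on an $X_2$ satisfying (b), and fix $c\in\mathcal C$. The rows of $N(c)$ are independent Gaussians with covariance at least $\beta^2\tau^2I$. So $N(c)$ is within $3\varepsilon$ of a given matrix with probability at most $(3\varepsilon/(\beta\tau))^{n^2}$.

**Step 4: Take a union bound.** The set $\mathcal C$ has a net of mesh $\varepsilon/D^2$ and size at most $(3D^2/\varepsilon)^D$. An $n\times n$ matrix of rank at most $r$ and norm at most $D^2$ has the form $PQ^T$, with $n\times r$ factors of norm at most $D$. So these matrices have an $\varepsilon$-net of size at most $(5D^2/\varepsilon)^{2nr}$.

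Both $D$ and $2nr$ are at most $n^2/4$. Hence the probability that some $c\in\mathcal C$ has $\operatorname{sv}_r(N(c))\le\varepsilon$ is at most
$$\big(45D^2\varepsilon/(\beta\tau)^2\big)^{n^2/2}.$$
Take $\varepsilon=(\beta\tau)^2/(180D^2)$, which makes this $2^{-n^2}$. Then $\gamma\ge\min(\tau/4,\varepsilon)\ge\alpha^2D^{-24}$. The total failure probability is below $2^{-n}$. ∎

# Part III: Sharpness

**Theorem 4 (Both Thresholds Are Needed).**

1. ***Too Few Units:*** *Let $\sigma$ be the sigmoid, $M\ge3$, $m\ge2$ and $m(M+1)\le D-M$. Then a nonempty open set of pairs $(X,y)$ has a strict local minimum that is not global.*
2. ***Too Many Points:*** *Let $D>M(M+3)/2$. For every $C^2$ gate, every $m$ and every $X$, some labels have a trap.*

Thus, for the sigmoid and $\hat k\ge2(M+1)$, the width beyond which almost every $X$ is free of suboptimal basins lies between $\hat k/(M+1)$ and $\lceil\hat k/(M-4\sqrt M)\rceil$, when $M>16$. Also, the bound on $D$ in Theorem 1.1 cannot be raised by more than $M$.

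## 14 Traps Below the Threshold

**Item 2.** The conditions $\sum_dy_dx_d=0$ and $\sum_dy_dx_dx_d^T=0$ are $M(M+3)/2$ linear equations, so some $y\ne0$ satisfies them. At $\theta=0$, the gradient and all $S_j$ and $H_j$ vanish. By (3), this point is a trap.

**Item 1.** We build a gadget of $M+1$ points that ties down one unit, and then use $m$ copies.

**Step 1: The gadget.** Let $\xi_1,\dots,\xi_M$ be the standard basis, and let $\xi_0=\frac1{2M}\sum_{d\ge1}\xi_d$. Put $b_0=1$ and $b_d=-\frac1{2M}$ for $d\ge1$, so that $\sum_db_d\xi_d=0$.

Take $w^*=(t,-t,0,\dots,0)$ with $t>0$ and $\cosh t=M+1$. Put $z_d=w^{*T}\xi_d$ and $v^*=(1+e^{z_d})_{d=1}^M$. The choice of $t$ makes $v^{*T}\xi_d=1+e^{z_d}$ hold for $d=0$ as well.

The sigmoid satisfies $(1+e^z)\sigma'=\sigma$ and $(1+e^z)\sigma''=\sigma(1-2\sigma)$. So at $(v^*,w^*)$, the first-order change in the unit's output at $\xi_d$ is $\sigma(z_d)(\delta v+\delta w)^T\xi_d$. The vector $e^*_d=b_d/\sigma(z_d)$ is orthogonal to all such changes. The kernel of the Jacobian is $\{\delta v=-\delta w\}$. On this kernel, with error $e^*$, the unit's term in (3) equals
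$$\sum_db_d\big(-2(1-\sigma(z_d))+1-2\sigma(z_d)\big)(\delta w^T\xi_d)^2=-\sum_db_d(\delta w^T\xi_d)^2\ge\frac{\|\delta w\|^2}{4M}.\tag5$$

**Step 2: Place the copies.** For distinct angles $\phi_j\in[0,2\pi)$, let
$$p_j=(\cos\phi_j,\sin\phi_j,1,0,\dots,0),\qquad n_j=(\cos\phi_j,\sin\phi_j,-1,0,\dots,0).$$
Then $n_j^Tp_j=0$, and $n_j^Tp_i<0$ for $i\ne j$.

Let $\Pi$ be the orthogonal projection onto the all-ones vector, which is perpendicular to $w^*$. Choose an orthogonal matrix $O_j$ that sends the all-ones vector and $w^*$ to positive multiples of $p_j$ and $n_j$, respectively. Put $T_j=O_j(\Pi+\varepsilon(I-\Pi))$.

Copy $j$ consists of the points $T_j\xi_d$. As $\varepsilon\to0$, they tend to positive multiples of $p_j$. At least $M$ *extra* points remain. Place them so that they span $\mathbb R^M$, inside the nonempty open cone $\{x:n_j^Tx<0\ \text{for all }j\}$.

**Step 3: Pass to a limit.** Write $v_j=T_j^{-T}\tilde v_j$ and $w_j=T_j^{-T}\tilde w_j$. On its own copy, unit $j$ outputs $(\tilde v_j^T\xi_d)\,\sigma(\tilde w_j^T\xi_d)$.

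Suppose $\tilde w_j$ is near a positive multiple of $w^*$. Then $w_j^Tx\le-c/\varepsilon$ at every other data point, for some $c>0$ and all small $\varepsilon$. At those points, the unit's output and its first two derivatives in $(\tilde v_j,\tilde w_j)$ are $O(\varepsilon^{-3}e^{-c/\varepsilon})$. So locally $\mathcal E$ converges in $C^2$ to a limit $\mathcal E_0$ in which each unit sees only its own copy.

**Step 4: A nondegenerate minimum of the limit.** Let $\nu_2=\nu>0$, and let $\nu_j=1$ for $j\ne2$. Take $u=0$, $\tilde w_j=w^*$ and $\tilde v_j=\nu_jv^*$. Choose the labels on copy $j$ so that its error is $\tau\nu_je^*$. Choose the labels of the extra points so that $\nabla_u\mathcal E_0=0$. This point is critical.

In the variables $(\delta u,\delta\tilde v_j,\nu_j\delta\tilde w_j)$, its Hessian is $J^TJ+\tau Q$, where $J$ and $Q$ depend on neither $\tau$ nor $\nu$. On $\ker J$, the extra points force $\delta u=0$. Then (5) shows that $Q$ is positive definite on $\ker J$. So we can fix a small $\tau>0$ for which the Hessian is positive definite for every $\nu$.

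**Step 5: It is not global.** Reassign unit 2 to copy 1, by using $T_1$ in its parametrization and the gate vector $2w^*$. As their $\tilde v$ vary, units 1 and 2 produce the hyperplanes orthogonal to $(b_d/\sigma(z_d))_d$ and to $(b_d/\sigma(2z_d))_d$. These hyperplanes differ, because $z_0=0\ne z_1$. So the two units can fit copy 1 exactly.

In the limit, this saves $\frac12\tau^2\|e^*\|^2$. Abandoning copy 2 costs $O(\nu^2)$. For small $\nu$, the error is strictly lower.

A nondegenerate local minimum and a strict inequality both survive small perturbations. So they hold for some $\varepsilon>0$, and then for all nearby $(X,y)$. ∎

# Part IV: Conclusions

## 15 Discussion

**Why Gating Helps.** An ordinary neuron has one weight in which the output is linear. The argument of Lemma 1 then charges it at most one dimension, which explains widths of about $D$. A gated unit has $M$ such weights, and Section 9 shows that on average it is charged for nearly all of them.

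**Scope and Limitations.**

- Theorem 1 concerns one gated layer with a trained skip, no biases and one output. It excludes a null set of inputs, which may contain structured datasets. Theorem 2 gives a deterministic condition on the inputs.
- Basins are compact by definition, so Part I does not exclude valleys that run to infinity. Part II controls these for steep gates only, a class that excludes sigmoid, swish and GELU.
- The polynomial in Theorem 3 has large degree.
- Edmonds [2026] asks for a lower bound on the smallest eigenvalue of $JJ^T$ along training with a random readout. We do not prove that. For gated readouts, our convergence results do not need it.

## 16 Open Problems

1. **Generic Labels.** The labels in Theorem 4.2 are special. Does Theorem 1.1 hold for every $D$ when the labels are generic too?
2. **Saturating Gates.** Can gradient descent on a SwiGLU layer of this size escape to infinity with positive error, from a set of initializations of positive measure?
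3. **Depth.** Can the rank budget be shared among several stacked gated layers?

## 17 Conclusion

Independent data and a sensitive readout exclude traps when $M\ge D$. For gated layers on generic data, a second-order form of the same two conditions works far below that width. About $\hat k/M$ units remove every suboptimal basin, and every trap if $D\le M(M+1)/2$. For the sigmoid gate, this number of units is asymptotically necessary.
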